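# Solving the inverse representation problem without faithfulness, up to a polynomial loss in size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse representation problem asks for a small set of conditionals generating a given probability distribution or ranking function. The original algebraic method starts from exponentially many conditionals, its analysis assumes faithfulness, and it may fail. We give a randomized algorithm with none of these drawbacks. If the model is indifferent with respect to some $n$ single-elementary conditionals, then with high probability the algorithm finds $O(n^{1.71})$ conditionals with the same property, in time polynomial in $n$, the number of atoms and the input size. The model may be a table, a Bayesian or Markov network or a list of weighted rules, or it may be accessible through value and equivalence queries. If it is the positive maximum entropy model of $n$ single-elementary conditionals, and probabilities of conjunctions are available, we obtain $O(n^{3.42})$ such conditionals with exactly the same model. Exact results for irrational data use exact real arithmetic. For faithful distributions, we also compute in polynomial time the largest faithfully represented set, given kernel relations on request and one world satisfying each hidden antecedent.

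## 1 Introduction

An inductive representation method, such as reasoning at maximum entropy (*ME*), expands a few conditionals into a complete model. Kern-Isberner [8] proposed to regard knowledge discovery as the reverse of this process: the relevant part of a model is a small set of conditionals from which it can be regenerated.

The method of [8] begins with all $m2^{m-1}$ conditionals of maximal length over $m$ atoms and joins them according to multiplicative relations between probabilities. Its analysis assumes *faithfulness*, which means that every such relation has a structural cause. Even then, it may reach equations that it cannot resolve. The approach was later adapted to sparse data [9]. Faithfulness is a serious restriction, since a probability like $0.8$ creates numerical relations of its own (see Section 6).

This leaves a basic question. If a model is generated by a few conditionals, can we efficiently find a few conditionals that generate it, whatever its numerical values? We show that we can, at the price of a polynomial increase in their number. Put

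$$\gamma=\log_{3/2}2<1.71 .$$

Our central result (Theorem 5) concerns a function on worlds that is a linear combination of $s$ unknown conjunctions, with arbitrary coefficients in any field. From a weighted automaton for the function, a randomized algorithm computes a combination of at most $2s^\gamma$ conjunctions, with high probability in time polynomial in $s$ and the input size. The conjunctions may be arbitrarily long and may overlap in any way. The size bound does not depend on $m$. We deduce solutions of the inverse representation problem (Theorem 9) and, given probabilities of conjunctions, of the inverse maxent problem (Theorem 11).

The closest algorithmic work comes from two other areas. In learning theory, Schapire and Sellie [14] learn sparse polynomials from queries, but a single conjunction with $k$ negated atoms has $2^k$ monomials. Beimel et al. [3] learn sums of arbitrary conjunctions, but return an automaton instead of rules. We use their algorithm as a first step when the model is a black box. Kocaoglu et al. [10] recover sums of $s$ parities from random examples, under conditions such as generic coefficients, in time exponential in $s$.

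In logic synthesis, the expansions we use are classical and lead to *pseudo-Kronecker expressions* [5, 13]. A shortest expression of this kind is found by solving three subproblems recursively and keeping the two cheapest. This takes exponential time in general, and polynomial time for symmetric functions [6]. We add two observations. It suffices to keep the cheapest subproblem and a *random* one of the other two, and the result is then polynomially close to the shortest *unrestricted* expression. Moreover, this rule can be evaluated without solving the discarded subproblem. Looking first for an easy subproblem is reminiscent of Ehrenfeucht and Haussler [7]. We know of no earlier polynomial-time method whose output size is bounded by a polynomial in $s$.

Section 2 fixes notation. Section 3 analyzes the random expansion, and Section 4 shows how to compute it. Section 5 turns conjunctions into conditionals and also treats the faithful case. Section 6 revisits the example of [8], and Section 7 lists what remains open.

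## 2 Basic notations and techniques

The set of worlds is $\Omega=\{0,1\}^m$. We identify a formula with its indicator function and write $AB$ for $A\wedge B$. A conditional $(b|A)$ is *single-elementary* if $A$ is a consistent conjunction of literals and $b$ is an atom not occurring in $A$. Negated consequents give nothing new. For a set $\mathcal R=\{(b_1|A_1),\dots,(b_n|A_n)\}$ of such conditionals, let

$$V_{\mathcal R}=\operatorname{span}\{1,\ A_ib_i,\ A_i\overline{b_i}\ :\ 1\le i\le n\}\subseteq\mathbb R^\Omega .$$

All given distributions $P$ are positive. By [8, Theorem 5], $P$ is *indifferent* with respect to $\mathcal R$ iff $\log P\in V_{\mathcal R}$. Likewise, we call a ranking function $\kappa:\Omega\to\mathbb N$ indifferent if $\kappa\in V_{\mathcal R}$. The kernel of $P$ is

$$\ker_0P=\Big\{r\in\mathbb Z^\Omega:\ \sum_\omega r(\omega)=0,\ \prod_\omega P(\omega)^{r(\omega)}=1\Big\},$$

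and $P$ is *faithful* to $\mathcal R$ if $\ker_0P=V_{\mathcal R}^\perp\cap\mathbb Z^\Omega$. The right-hand side is the group $\ker_0\sigma_{\mathcal R}$ of [8].

Given $P$ and a set $\mathcal S$ of conditionals, $\mathcal S^{prob}$ is obtained by attaching to each conditional its probability in $P$. Put $\varphi_{(b|A)}=Ab-P(b|A)\,A$, a function with expectation zero under $P$. Since entropy is strictly concave, the Lagrange conditions give the standard criterion (cf. [4])

$$P=ME(\mathcal S^{prob})\quad\text{iff}\quad\log P\in\operatorname{span}\big(\{1\}\cup\{\varphi_\psi:\psi\in\mathcal S\}\big).\tag{1}$$

We encode conjunctions by words over the letters $*,1,0$. Set $e_*(x)=1$, $e_1(x)=x$ and $e_0(x)=1-x$. A word $w$ of length $k$ stands for the conjunction $t_w(\omega)=\prod_j e_{w_j}(\omega_j)$ on $\{0,1\}^k$. The word $*\cdots*$ is denoted by $\top$.

**Definition 1** Let $\mathbb K$ be a field and $f:\{0,1\}^k\to\mathbb K^d$. A *conjunctive representation* of $f$ is an identity $f=\sum_{w\in W}c_wt_w$ with $c_w\in\mathbb K^d$. The least possible number of terms is $\operatorname{len}(f)$.

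Thus $f\in V_{\mathcal R}$ implies $\operatorname{len}(f)\le 2n+1$.

Our inputs are functions in *matrix form*, that is, layered weighted automata

$$f(\omega)=M_1(\omega_1)M_2(\omega_2)\cdots M_m(\omega_m).\tag{2}$$

Here $M_j(0)$ and $M_j(1)$ are matrices over $\mathbb K$, $M_1$ has one row, and $M_m$ has $d$ columns. Any list of weighted conjunctions has a matrix form of polynomial size, with diagonal inner matrices. This covers full tables, and the logarithms of Bayesian and Markov networks whose factors are tables or decision trees. Ordered decision diagrams are covered as well. Normalizing constants may be omitted, since $1\in V_{\mathcal R}$.

Over $\mathbb Q$ and over a fixed finite field, time means bit operations. Over other fields, including $\mathbb R$, field operations and equality tests have unit cost.

Real arithmetic is not needed if $P$ is proportional to a product of rational factors attached to conjunctions. In polynomial time, one finds pairwise coprime integers $p_1,\dots,p_d>1$ over which all these factors decompose [1]. Their logarithms are linearly independent over $\mathbb Q$, so we may work with exponent vectors in $\mathbb Q^d$. This does not increase $\operatorname{len}$: apply a $\mathbb Q$-linear projection from $\mathbb R$ onto the span of the $\log p_i$ to the coefficients of a shortest real representation.

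## 3 Random expansions

Let $g$ be a function of $k\ge1$ atoms, and let $g_0,g_1$ arise by fixing the first of them. The three *derivatives* of $g$ are

$$\partial_*g=g_1-g_0,\qquad \partial_1g=g_0,\qquad \partial_0g=g_1 .$$

Each operator is named after the letter it annihilates: $\partial_\ell e_\ell=0$, while $\partial_\ell e_{\ell'}=\pm1$ for $\ell\ne\ell'$. Any two derivatives determine $g$:

$$g\;=\;e_0\,\partial_1g+e_1\,\partial_0g\;=\;e_*\,\partial_1g+e_1\,\partial_*g\;=\;e_*\,\partial_0g-e_0\,\partial_*g .\tag{3}$$

The next observation is familiar from lower bounds for exclusive-or sums of products.

**Lemma 2** *If $g$ has a conjunctive representation with $s$ terms, of which $s_\ell$ begin with the letter $\ell$, then $\operatorname{len}(\partial_\ell g)\le s-s_\ell$.*

*Proof.* The operator $\partial_\ell$ annihilates these $s_\ell$ terms. From every other term it removes the first letter, possibly changing the sign. ■

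Toss independent fair coins $\xi_1,\dots,\xi_m$. For each function $g$ of the last $k$ atoms, we define a representation $E(g)$ with $N(g)$ terms.

1. If $g=0$, then $E(g)$ is empty.
2. If $g\ne0$ and $k=0$, then $E(g)$ is the single constant term $g$.
3. Otherwise, let $\ell$ be the first letter, in the order $*,1,0$, that minimizes $N(\partial_\ell g)$. Let $\ell'$ be the first or the second of the remaining letters, according to $\xi_k$. Obtain $E(g)$ by substituting $E(\partial_\ell g)$ and $E(\partial_{\ell'}g)$ into the appropriate identity in (3).

For every outcome of the coins, $E(g)$ represents $g$. In particular, $N(g)=0$ iff $g=0$. In case 3 we have $N(g)=N(\partial_\ell g)+N(\partial_{\ell'}g)$.

**Theorem 3** *For every $g$, the expected value of $N(g)$ is at most $\operatorname{len}(g)^\gamma$.*

*Proof.* We use induction on $k$. Cases 1 and 2 are clear. In case 3, the numbers $N_\ell=N(\partial_\ell g)$ depend only on $\xi_1,\dots,\xi_{k-1}$. Averaging over $\xi_k$ gives

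$$\mathbb E\,N(g)=\tfrac12\,\mathbb E\big(N_*+N_1+N_0+\min_\ell N_\ell\big).$$

In a shortest representation of $g$, let $p\ge q\ge r$ be the numbers of terms beginning with the three letters. By Lemma 2, the corresponding derivatives have lengths at most $q+r$, $p+r$ and $p+q$. We bound the minimum by the value of $N$ at the first of these derivatives. The induction hypothesis yields

$$\mathbb E\,N(g)\le\Phi(p,q,r):=(q+r)^\gamma+\tfrac12(p+r)^\gamma+\tfrac12(p+q)^\gamma .$$

The function $\Phi$ is convex and homogeneous of degree $\gamma$. The conditions $p\ge q\ge r\ge0$ and $p+q+r=1$ define a triangle, at whose vertices

$$\Phi(1,0,0)=1,\qquad\Phi(\tfrac12,\tfrac12,0)=\tfrac32\,2^{-\gamma}+\tfrac12<1,\qquad\Phi(\tfrac13,\tfrac13,\tfrac13)=2\,(\tfrac23)^\gamma=1 .$$

The middle inequality holds because $2^\gamma>3$. Hence $\Phi(p,q,r)\le(p+q+r)^\gamma$. ■

The coin matters when most terms begin with the same letter. Then one derivative is short, and the other two have almost the same length. Solving both of them could nearly double the work at every atom. The coin avoids this, and still removes each term with a minority letter from the long branch with probability $\frac12$.

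## 4 Computing short representations

The definition of $E(f)$ refers to a ternary tree of depth $m$, whose nodes are the iterated derivatives of $f$. We show that only a small part of this tree has to be visited. Put $\beta=\log_23$. The function $(t+1)^\beta-t^\beta$ is increasing for $t\ge0$ and equals $2$ at $t=1$. Therefore

$$p^\beta+2q^\beta\le(p+q)^\beta\qquad\text{for }p\ge q\ge0 .\tag{4}$$

For a node $g$ and an integer $u\ge0$, the procedure $\mathrm{Exceeds}(g,u)$ decides whether $N(g)>u$. All answers are stored, so that no call is executed twice.

1. If $g=0$, answer no. Otherwise, if $u=0$, answer yes. Otherwise, if no atoms remain, answer no.
2. For $v=0,1,\dots,\lfloor u/2\rfloor$, call $\mathrm{Exceeds}(\cdot,v)$ on all three derivatives of $g$. Stop after the first round in which some answer is no.
3. If all answers were yes, answer yes.
4. Otherwise, the last value of $v$ equals $\min_\ell N(\partial_\ell g)$, and the letters $\ell,\ell'$ of Section 3 are now known. Return $\mathrm{Exceeds}(\partial_{\ell'}g,\,u-v)$.

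Step 3 is correct because in that case $N(g)\ge2(\lfloor u/2\rfloor+1)>u$. If step 4 returns no, then both selected derivatives have answered no. By induction, $E(g)$ can therefore be read off whenever the answer for $g$ is no.

**Lemma 4** *For every outcome of the coins, the calls $\mathrm{Exceeds}(f,0),\dots,\mathrm{Exceeds}(f,U)$ together visit at most $1+3mU^\beta$ nodes.*

*Proof.* Define the *budget* of a node as the largest second argument with which it is called, or $0$ if it is never called. Consider a node $g$ of budget $u$ that reaches step 2. Put

$$\nu(u)=\min\big\{\min_\ell N(\partial_\ell g),\ \lfloor u/2\rfloor\big\}.$$

The call $\mathrm{Exceeds}(g,u)$ passes arguments of at most $u-\nu(u)$ to $\partial_{\ell'}g$, and of at most $\nu(u)$ to the other two derivatives. Both bounds are nondecreasing in $u$. They thus hold for all calls on $g$, and so they bound the budgets of its children. Since $\nu(u)\le u-\nu(u)$, inequality (4) gives

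$$(u-\nu(u))^\beta+2\nu(u)^\beta\le u^\beta .$$

Consequently, on every level of the tree, the $\beta$-th powers of the budgets sum to at most $U^\beta$. At most $U^\beta$ nodes on a level have a positive budget, and only the children of these nodes are visited. ■

**Theorem 5** *There is a randomized algorithm which, given $f$ in matrix form and $0<\delta<1$, outputs a conjunctive representation of $f$. With probability at least $1-\delta$, the output has at most $2\operatorname{len}(f)^\gamma$ terms and the running time is polynomial in the input size, $\operatorname{len}(f)$ and $\log(1/\delta)$. The algorithm need not know $\operatorname{len}(f)$.*

*Proof.* A node at depth $j$ is a function $z\,M_{j+1}(\omega_{j+1})\cdots M_m(\omega_m)$, which we store as the row vector $z$. Its derivatives are stored as $zM_{j+1}(0)$, $zM_{j+1}(1)$ and their difference.

The node is zero iff $z$ annihilates the space $Y_j$ spanned by the columns of all products $M_{j+1}(\omega_{j+1})\cdots M_m(\omega_m)$. We have $Y_m=\mathbb K^d$ and $Y_{j-1}=M_j(0)Y_j+M_j(1)Y_j$. So bases consisting of such columns can be computed in advance by Gaussian elimination. Every stored vector is obtained by multiplying at most $m$ input matrices or differences of them. Over $\mathbb Q$, it therefore has polynomial bit length. Thus each node costs polynomial time.

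Take $\lceil\log_2(1/\delta)\rceil$ independent sequences of coins. For $U=0,1,2,\dots$, call $\mathrm{Exceeds}(f,U)$ for each sequence. At the first answer no, output the corresponding $E(f)$. By Theorem 3 and Markov's inequality, each sequence has $N(f)\le2\operatorname{len}(f)^\gamma$ with probability at least $\frac12$. So with probability at least $1-\delta$, we stop at some $U\le2\operatorname{len}(f)^\gamma$. Lemma 4 bounds the number of nodes visited for each sequence. At each node at most $U+1$ calls are executed, and each of them makes $O(U+1)$ further calls or look-ups. ■

Over $\mathbb F_2$, this is an approximation algorithm for minimizing exclusive-or sums of products, starting from any such sum or from an ordered binary decision diagram.

The function may also be a black box. A *value query* returns $f(\omega)$ for a chosen world. An *equivalence query* presents a hypothesis in matrix form, and returns either a confirmation or a world at which the hypothesis is wrong.

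**Corollary 6** *Let $f:\Omega\to\mathbb K$ have length $s$. With probability at least $1-\delta$, a conjunctive representation of $f$ with at most $2s^\gamma$ terms is found using $\operatorname{poly}(m,s)$ value and equivalence queries and $\operatorname{poly}(m,s,\log(1/\delta))$ field operations.*

*Proof.* Beimel et al. [3] show that a function on $\{0,1\}^m$ computed by a weighted automaton with $r$ states over a field is learned exactly, as such an automaton, with $\operatorname{poly}(m,r)$ queries and field operations. Here $r\le(m+1)s$. Apply Theorem 5 to the result. ■

For inputs in matrix form, $O(m)$ additional digits suffice to absorb rounding errors.

**Proposition 7** *Let $\tilde f:\Omega\to\mathbb Q$ be given in matrix form, together with a rational $\eta>0$. Suppose that $\|\tilde f-f\|_\infty\le\eta$ for some real function $f$ of length $s$. With probability at least $1-\delta$, one finds a combination $h$ of at most $2s^\gamma$ conjunctions with $\|h-f\|_\infty\le(6^m+1)\eta$, in time polynomial in the input size, $s$ and $\log(1/\delta)$.*

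*Proof.* Call a function $g$ of $k$ atoms *negligible* if $\|g\|_2\le\tau_k:=3^k2^m\eta$. Run the algorithm on $\tilde f$ with "negligible" in place of "zero". The test is efficient: at depth $j$ we have $\|g\|_2^2=zG_jz^T$, where $G_m=1$ and $G_{j-1}=\sum_xM_j(x)G_jM_j(x)^T$.

If two derivatives of $g$ are negligible, then (3) gives $\|g\|_2\le\sqrt5\,\tau_{k-1}\le\tau_k$. By induction, this has two consequences. First, $N(g)=0$ iff $g$ is negligible, so $\mathrm{Exceeds}$ and Lemma 4 remain valid. Second, the error $g-E(g)$ is negligible, because two of its derivatives are the errors at the selected children. At the root, this gives the stated accuracy.

Finally, let $\tilde g$ be a node with $k$ atoms, and let $g$ be the same iterated derivative of $f$. If $g=0$, then $\|\tilde g\|_2\le2^{m-k}\eta\,2^{k/2}\le\tau_k$, so $N(\tilde g)=0$. The induction of Theorem 3, with Lemma 2 applied to $g$, now gives $\mathbb E\,N(\tilde g)\le\operatorname{len}(g)^\gamma$. ■

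Some loss in size is unavoidable unless NP-hard problems are tractable. Moreover, $\gamma$ is the best exponent for methods that only apply (3) recursively.

**Proposition 8** *Let $\mathbb K=\mathbb Q$.*

*(i) Computing $\operatorname{len}(f)$ from a list of weighted conjunctions is NP-hard.*

*(ii) For every $m\ge1$, there is an $f$ with $\operatorname{len}(f)\le s:=\lceil2m(3/2)^m\rceil$ for which every recursive application of (3) gives $2^m\ge(s/(3m))^\gamma$ terms.*

*Proof.* (i) We reduce from SUBSET SUM with positive integers $a_1,\dots,a_m$ and target $c$. Let $f$ have the value $c$ at the zero vector, $a_j$ at the $j$-th unit vector, and $0$ elsewhere. We claim that $\operatorname{len}(f)\le m$ iff $c$ is a subset sum.

Given a suitable subset, take for each $j$ a word with coefficient $a_j$ and with $0$ outside position $j$. Its $j$-th letter is $*$ if $j$ is in the subset, and $1$ otherwise.

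Conversely, take a representation with at most $m$ terms. The *support* of a word is the set of positions not carrying $0$. In experiment $j$, apply $\partial_0$ at position $j$, and at every other position apply $\partial_1$ or $\partial_*$ uniformly and independently. This maps $f$ to $\pm a_j\ne0$, so some word always survives. A word with a support of size $r$ survives with probability $2^{1-r}$ if $j$ is in its support, and never otherwise. Summed over $j$, this is $r2^{1-r}\le1$, with equality only for $r=1,2$. Hence all supports have size $1$ or $2$, and exactly one word survives in every outcome of every experiment.

It follows that the supports partition the positions into singletons and pairs. A singleton carries one word. A pair carries two, with letters $\{11,**\}$ or $\{1*,*1\}$. So each part carries at most one word satisfied by the zero vector. Evaluating at the $j$-th unit vector, for $j$ in that part, shows that this word has coefficient $a_j$. Thus $c$ is a subset sum.

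(ii) A fixed choice of one operator for each position annihilates a random word with probability $1-(2/3)^m$. It annihilates all of $s$ independent random words with probability at most $e^{-2m}$. Since $3^me^{-2m}<1$, there are words $w_1,\dots,w_s$ such that no choice annihilates them all. Every $m$-fold derivative of $f=\sum_i2^it_{w_i}$ is then a nonempty signed sum of distinct powers of two, hence nonzero. So no branch of the recursion vanishes. ■

## 5 Discovering conditionals

In this section, a model is *accessible* if $\kappa$, or $\log P$ up to an additive constant, is given in matrix form or through the queries of Corollary 6. Polynomial time refers to $m$, $n$, $\log(1/\delta)$ and the input size. The number $n$ need not be known.

**Theorem 9** *Suppose that an accessible distribution or ranking function is indifferent with respect to some $n$ single-elementary conditionals. With probability at least $1-\delta$, one finds in polynomial time at most $2(2n+1)^\gamma$ single-elementary conditionals with respect to which it is indifferent.*

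*Proof.* The given function has length at most $2n+1$. Apply Theorem 5 or Corollary 6. For each resulting conjunction other than $\top$, choose an atom $b$ occurring in it and let $A$ consist of its other literals. The conjunction is $Ab$ or $A\overline b$, so we output $(b|A)$. ■

Indifference alone does not guarantee ME-generation, since (1) allows only one function for each conditional. We could build up every conjunction literal by literal, but this would cost a factor $m$. The following lemma lets us avoid that factor. It is a special case of the splitting theorem of Lovitz and Petrov [11]. We include a proof in the style of Kneser's theorem for codes [12].

A *circuit* is a minimal set of words whose conjunctions are linearly dependent over $\mathbb R$.

**Lemma 10** *Let $Z$ be a nonempty set of words, any two of which are joined by a chain of overlapping circuits in $Z$. Then the words of $Z$ all agree outside a set of at most $|Z|-1$ positions.*

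*Proof.* Define $v_j\in\mathbb R^Z$ by $v_j(w)=0,1,-1$ for $w_j=*,1,0$, respectively. With $y_j=2\omega_j-1$, the function $t_w$ is a positive multiple of $\prod_j(1+v_j(w)y_j)$. Let $H_j$ be the span of the coordinatewise products $\prod_{i\in J}v_i$ with $J\subseteq\{1,\dots,j\}$. The linear dependencies among the rescaled conjunctions form the space $H_m^\perp$.

We have $\dim H_0=1$ and $H_j=H_{j-1}+v_jH_{j-1}$, so $H_j\ne H_{j-1}$ for at most $|Z|-1$ positions $j$. At any other position, $v_jH_j\subseteq H_j$. Then $v_jH_m\subseteq H_m$, and hence $v_jH_m^\perp\subseteq H_m^\perp$. If $r$ is the dependency belonging to a circuit, then $v_jr$ is a dependency supported on that circuit, and so a multiple of $r$. Thus $v_j$ is constant on each circuit, and therefore on $Z$. ■

**Theorem 11** *Let $P=ME(\mathcal R^{prob})$ be positive and accessible, where $\mathcal R$ is an unknown set of $n$ single-elementary conditionals. Suppose that probabilities of conjunctions can be requested. With probability at least $1-\delta$, one finds in polynomial time a set $\mathcal S$ of single-elementary conditionals such that*

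$$ME(\mathcal S^{prob})=P\qquad\text{and}\qquad|\mathcal S|\le N\min\{m,\,N+2n\},\quad\text{where }N\le2(2n+1)^\gamma .$$

*In particular, $|\mathcal S|=O(n^{3.42})$, independently of $m$.*

*Proof.* By (1), we can compute $\log P=\sum_{w\in W}c_wt_w$ with $N\le2(2n+1)^\gamma$ terms, up to an additive constant. Add $\top$ to $W$ if necessary; its coefficient will not be used. Write $P(w)$ for the probability of $t_w$, and put $\hat t_w=t_w/P(w)$.

*Links.* Suppose that $w,w'$ differ only at the position of the atom $b$, and let $A$ be their common part. Then $\hat t_w-\hat t_{w'}$ lies in the span of $Ab$ and $A\overline b$ and has expectation zero. It is therefore a multiple of $\varphi_{(b|A)}$. If $w,w'$ have Hamming distance $k$, changing one letter at a time gives $k$ conditionals whose functions $\varphi$ contain $\hat t_w-\hat t_{w'}$ in their span. We say that they *link* $w$ and $w'$.

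*Construction.* Start with $\mathcal S=\emptyset$ and with $W$ partitioned into singletons. Call a class $K$ *settled* if $\top\in K$ or $\sum_{w\in K}c_wP(w)=0$. While some class $K$ is unsettled, choose a closest pair $w\in K$, $w'\in W\setminus K$. Add conditionals linking this pair to $\mathcal S$, and merge the two classes. There are at most $N$ merges.

*Correctness.* In each final class $K$ fix a word $w_K$, taking $\top$ if possible. Then

$$\sum_{w\in K}c_wt_w=\sum_{w\in K}c_wP(w)\,(\hat t_w-\hat t_{w_K})+\Big(\sum_{w\in K}c_wP(w)\Big)\hat t_{w_K}.$$

The first sum on the right is spanned by the $\varphi_\psi$ with $\psi\in\mathcal S$. The last term is zero or constant. So (1) gives $P=ME(\mathcal S^{prob})$.

*Size.* Every chosen pair has distance at most $m$. It remains to show that it has distance at most $N+2n$. Let $W'$ consist of $W$ and the words for $A_ib_i$ and $A_i\overline{b_i}$, where $(b_i|A_i)\in\mathcal R$. Then $|W'|\le N+2n+1$. Consider the equivalence relation on $W'$ generated by lying in a common circuit and by being the two words of one conditional in $\mathcal R$. Call its classes *components*.

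A component $C$ is a disjoint union of sets $Z_1,\dots,Z_q$ as in Lemma 10, connected by $q-1$ pairs at distance one. So the number of positions at which its words disagree is at most

$$\sum_i(|Z_i|-1)+q-1=|C|-1\le N+2n .$$

By (1), we also have $\log P=\lambda_0+\sum_i\lambda_i\varphi_{(b_i|A_i)}$. The difference of our two expressions for $\log P$ is a linear dependency on $W'$. Every dependency is a combination of circuit dependencies, so its restriction to a component is again a dependency. If $\top\notin C$, then $\sum_{w\in C\cap W}c_wt_w$ is therefore a sum of some of the $\lambda_i\varphi_{(b_i|A_i)}$. Taking expectations gives $\sum_{w\in C\cap W}c_wP(w)=0$.

Hence an unsettled class $K$ cannot be a union of sets $C\cap W$. Some component meets both $K$ and $W\setminus K$, and it provides a pair at distance at most $N+2n$. ■

Some access to probabilities is inherent in the task, because they are part of the output. If we simply link every word to $\top$, we get at most $mN$ conditionals, and probabilities are needed only to label them. This variant also tolerates rounding. Let $D$ denote the Kullback–Leibler divergence.

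**Corollary 12** *Let $P$ be the positive ME-model of $n$ single-elementary conditionals. Suppose that a rational matrix form approximates $\log P$, up to an additive constant, with uniform error at most a given $\eta$. With probability at least $1-\delta$, one finds in polynomial time a set $\mathcal S$ of at most $2m(2n+1)^\gamma$ single-elementary conditionals with $D(P\,\|\,ME(\mathcal S^{prob}))\le2(6^m+1)\eta$.*

*Proof.* Take $h$ from Proposition 7 and link each of its words to $\top$. Let $P_h$ be the distribution proportional to $e^h$, so that $|\log P-\log P_h|\le2(6^m+1)\eta$. The distribution $Q=ME(\mathcal S^{prob})$ is positive because $\mathcal S^{prob}$ has a positive model. Now $\log Q-\log P_h$ lies in the span in (1), on which $P$ and $Q$ have equal expectations. Hence $D(P\|P_h)=D(P\|Q)+D(Q\|P_h)\ge D(P\|Q)$. ■

So far, the output need not contain the hidden conditionals. Under the faithfulness assumption of [8], we can find them too, without equivalence queries. The reason is that a small space contains few conjunctions.

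**Lemma 13** *A $d$-dimensional space of real functions on $\{0,1\}^k$ contains at most $d^\beta$ conjunctions $t_w$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Sort the words by their first letter. Let $d_1\ge d_2\ge d_3$ be the dimensions spanned by the remaining parts of the words in the three classes. Any two of $e_*,e_1,e_0$ are linearly independent, so $d_1+d_2\le d$. By induction and (4), the number of words is at most $d_1^\beta+2d_2^\beta\le d^\beta$. ■

A *kernel query* names a set $Y$ of worlds and returns a basis of the rational space spanned by the elements of $\ker_0P$ supported on $Y$. If the values of $P$ on $Y$ are rational and known, the answer can be computed from them in polynomial time [1].

**Theorem 14** *Let $P$ be faithful to an unknown set $\mathcal R$ of $n$ single-elementary conditionals. Let $X$ be a given nonempty set of worlds containing a model of each antecedent in $\mathcal R$. Kernel queries on $O(m^2(n+1)|X|)$ worlds suffice to compute, in deterministic polynomial time, the largest set $\mathcal S$ of single-elementary conditionals to which $P$ is faithful. It satisfies $\mathcal R\subseteq\mathcal S$ and $|\mathcal S|\le m(2n+1)^\beta$.*

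*Proof.* Add to $X$ all worlds at Hamming distance one from it. Now each of the $2n+1$ conjunctions spanning $V=V_{\mathcal R}$ has a model in $X$. Let $F_j$ be the space of functions on $\{0,1\}^j$ spanned by the prefixes of length $j$ of these conjunctions. Then

$$\dim F_j\le2n+1,\qquad F_j\subseteq F_{j-1}\otimes\mathbb R^{\{0,1\}},\qquad F_m=V .$$

Let $X_j$ be the set of suffixes of length $m-j$ of worlds in $X$. Fixing the suffix of a conjunction leaves either zero or its prefix, and the suffix of a model leaves the prefix. Hence

$$F_j=\operatorname{span}\{v(\cdot,y):v\in V,\ y\in X_j\}.\tag{5}$$

We compute sets $B_j\subseteq\{0,1\}^j$ of size $\dim F_j$ such that restriction to $B_j$ is injective on $F_j$. We also compute the sets $L_j=\{w:t_w\in F_j\}$. For $j=0$, both consist of the empty word.

For the step to $j$, put $B'=B_{j-1}\times\{0,1\}$. Restriction to $B'$ is injective on $F_{j-1}\otimes\mathbb R^{\{0,1\}}$. By faithfulness, the kernel query for $B'\times X_j$ returns the annihilator of the restriction of $V$ to this set. By (5), we obtain the restriction of $F_j$ to $B'$, and we select $B_j\subseteq B'$ by Gaussian elimination.

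Every word of $L_j$ extends a word of $L_{j-1}$. The conjunction of any such extension lies in $F_{j-1}\otimes\mathbb R^{\{0,1\}}$, so its membership in $F_j$ can be tested on $B'$. By Lemma 13, at most $3(2n+1)^\beta$ tests are needed.

Finally, let $\mathcal S$ consist of all $(b|A)$ for which the words of both $Ab$ and $A\overline b$ lie in $L_m$. The size bound follows from Lemma 13. We have $\mathcal R\subseteq\mathcal S$ and $V_{\mathcal S}=V$, so $P$ is faithful to $\mathcal S$. Any other set $\mathcal S'$ to which $P$ is faithful has $V_{\mathcal S'}=V$, and is therefore contained in $\mathcal S$. ■

## 6 Example – inverting an unfaithful ME-model

Let $a$, $b$, $c$ stand for being a student, young and single, and consider the knowledge base $\mathcal R^{prob}=\{(b|a)[0.8],\ (b|c)[0.7]\}$ from [2]. Its ME-model $P$ is given by

$$f=\log P=\lambda_0+\lambda_1\,a\,(b-0.8)+\lambda_2\,c\,(b-0.7),$$

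with $\lambda_0\approx-1.98$, $\lambda_1\approx1.22$ and $\lambda_2\approx0.34$. It agrees to within $0.0002$ with the table in [8, Section 6]. It is not faithful to $\mathcal R$, because the relation

$$P(ab\overline c)^4\,P(a\overline b\overline c)=P(\overline a\overline b\overline c)^5$$

is caused by the number $0.8$ and not by the structure of the conditionals.

Suppose that we are given only the exact values of $P$, and expand in the order $a,b,c$. The three derivatives are as follows.

| derivative | function of $b,c$ | $N$ |
|---|---|---|
| $\partial_*f$ | $\lambda_1(b-0.8)$ | 2 |
| $\partial_1f$ | $\lambda_0+\lambda_2\,c\,(b-0.7)$ | 3 |
| $\partial_0f$ | the sum of these two | 4 |

The algorithm keeps $\partial_*f$ and a random one of the others, so it returns five or six terms. If every coin selects the first remaining letter, the result is

$$f=\lambda_0-0.7\lambda_2\,c+\lambda_2\,bc-0.8\lambda_1\,a+\lambda_1\,ab .$$

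We continue with the construction of Theorem 11, beginning with the unsettled class $\{ab\}$. Its closest word is $a$, and the link is $(b|a)$. The merged class is settled, since $\lambda_1P(ab)-0.8\lambda_1P(a)=0$. In the same way, $bc$ is linked to $c$ by $(b|c)$, after which all classes are settled.

This run returns exactly $\mathcal R^{prob}$. Other choices may give a larger set, but always one with ME-model $P$. The procedure of [8] returns the two further conditionals $(a|\top)$ and $(c|\top)$.

## 7 Outlook

Numerical coincidences in an accessible model do not prevent an efficient search for a short set of generating conditionals. Three questions remain.

First, our sets are polynomially close to the smallest ones but need not be smallest. Proposition 8 shows that exact minimization of conjunctive representations is NP-hard, and that recursive expansion alone cannot improve the exponent $\gamma$. It does not exclude a smaller exponent by other means.

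Second, the equivalence queries of Corollary 6 present automata, and only the final answer consists of conjunctions. We do not know whether every intermediate hypothesis can be a small set of conditionals. Nor do we know whether, without faithfulness, random worlds from an arbitrary distribution can replace these queries when only approximate agreement is required.

Third, the algorithms invert models, not raw frequency counts. The error tolerated in Proposition 7 is exponentially small in $m$, which covers rounding but not sampling noise.
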